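# Solving Satisfiability Modulo Counting with Error-Free Refutations and an Optimal Number of Replicates

Claude

*Autonomous unpublished manuscript*

## Abstract

Satisfiability Modulo Counting (SMC) asks for $n$ Boolean decisions that satisfy a formula whose $k$ predicates compare model counts with thresholds of size at most $2^q$. The XOR-SMC algorithm of Li, Jiang, and Xue reduces SMC to one SAT query. It leaves a multiplicative gap of order $k^2$, and it may declare a feasible instance infeasible. We give Tree-SMC, which makes one SAT query, has gap $1+\epsilon$, and never loses a feasible solution. With probability $1-\eta$, all models of the query are approximately feasible. For $\epsilon$ at least inverse polynomial, the query contains

$$(1+o(1))\,\frac{n+q+\log(k/\eta)}{\log(1+\epsilon)}$$

copies of each counted formula. We prove that this number is optimal among black-box reductions with error-free refutations, including the leading constant. The construction also gives a zero-error algorithm, using two 2QBF queries, for the two-sided SMC problem that XOR-SMC does not cover.

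## 1 Introduction

Many decisions must meet logical requirements and statistical requirements at once. Satisfiability Modulo Counting (SMC) expresses both in one formula, by letting some Boolean predicates assert that a model count is large.

Consider the shelter placement problem of Li, Jiang, and Xue (2024), in which every residential area needs many routes to a shelter. A solver either proposes a plan or reports that none exists. A proposed plan can be checked separately with a model counter. A report of infeasibility concerns exponentially many plans, so one would like it to be a proof.

Existing hashing-based SMC solvers do not supply such a proof. The main theorem of Li, Jiang, and Xue (2024) separates instances that stay feasible when all thresholds are multiplied by $2^c$ from instances that stay infeasible when they are divided by $2^c$. It requires $2^c\ge 2(k+1)$, and either answer can be wrong with probability $\eta$. Taking powers of the counts narrows the gap (Fremont, Rabe, and Seshia 2017; Li, Jiang, and Xue 2026), but the random constraints can still remove every feasible plan. Classical methods for eliminating this error increase the number of *replicates*, that is, the copies of each counted formula in the query.

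We give Tree-SMC, ***a reduction from SMC to one SAT query with gap $1+\epsilon$, error-free refutations, and an asymptotically optimal number of replicates***. In the table below, $L\approx n+q+\log(k/\eta)$, and the $o(1)$ terms vanish when $L\to\infty$ and $\log(1/\epsilon)=o(\sqrt L)$. Rows two and three show what known techniques give when applied to SMC.

| Encoding | Gap | Chance of a false refutation | Replicates |
|---|---|---|---|
| XOR-SMC | $\Theta(k^2)$ | $\eta$ | $O(n+k+\log\frac1\eta)$ |
| Powering, then XORs | $1+\epsilon$ | $\eta$ | $O((n+\log\frac k\eta)/\epsilon)$ |
| Powering, then pigeonhole | $1+\epsilon$ | $0$ | $O((n+\log\frac k\eta)/\epsilon+q/\epsilon^2)$ |
| **Tree-SMC (Theorem 3)** | $1+\epsilon$ | $0$ | $(1+o(1))L/\log(1+\epsilon)$ |
| **Lower bound (Theorem 4)** | $1+\epsilon$ | $0$ | $(1-o(1))L/\log(1+\epsilon)$ |

The idea is to hash the models into cells and let the SAT solver choose the cell. Some cell is at least as full as the average, whatever the hash function, so a large count cannot be lost. We then form all pairs from the chosen cell, which squares the gap, and hash again. Because the set is cut back to polynomial size before every squaring, the solver has exponentially many cells to choose from only at the first step.

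## 2 Preliminaries

We write $\log$ for the base-two logarithm, and $\tilde O$ hides polylogarithmic factors.

### 2.1 Satisfiability Modulo Counting and Marginal MAP

Fredrikson and Jha (2014) introduced a version of SMC for privacy analysis. Optimizing a single count is known as Marginal MAP or Max#SAT. Xue et al. (2016) approximate it within a constant factor using replicated XOR constraints. Fremont, Rabe, and Seshia (2017) reach any factor by conjoining copies of the formula, a device going back to Stockmeyer (1983). Li, Jiang, and Xue (2026) combine hashing and powering to approximate Pareto frontiers of several counts. All of these approximation algorithms can miss the optimum with positive probability.

### 2.2 Perfect Completeness

Error-free refutation corresponds to *perfect completeness* in an Arthur–Merlin protocol. It is attainable with polynomial overhead (Fürer et al. 1989). For set sizes it follows from the pigeonhole principle (Sipser 1983; Goldwasser and Sipser 1986).

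The construction closest to ours is that of Meel, Chakraborty, and Akshay (2024). They certify an upper bound on a count by showing that no hash cell holds $T$ models. At gap $1+\epsilon$, the usual tail bound gives this test an error of $2^qe^{-\Omega(\epsilon^2T)}$. Raising the count to the power $1/\epsilon$ first makes the gap constant, but replaces $q$ by $q/\epsilon$. Both routes cost $q/\epsilon^2$ replicates.

Black-box lower bounds are known for constant gaps and dense sets. Diehl (2007) and Watson (2020) show that an overhead linear in the witness length is needed to simulate Merlin–Arthur games. Viola (2009) shows that small depth-three circuits for approximate majority need logarithmic bottom fan-in. These results are precursors of the terms $n$ and $q$ in Theorem 4. That theorem also determines the dependence on $\epsilon$, $k$, and $\eta$, and the leading constant.

### 2.3 Hashing

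A random function into $\{0,1\}^d$ is *$t$-wise independent* if its values at any $t$ or fewer distinct points are independent and uniform. We allow $d=0$. We use the following standard moment bound.

**Lemma 1.** *If $X$ is a sum of $t$-wise independent indicators and $\mathbb EX=\mu$, then $\mathbb EX^t\le(\mu+t)^t$.*

*Proof.* Let $s<t$, and expand $X^s$ into products of $s$ indicators. Multiply one such product by $X$. At most $s$ summands of $X$ already occur in the product, and each other summand is independent of it. Hence $\mathbb EX^{s+1}\le(\mu+s)\mathbb EX^s$, and the lemma follows by induction. ∎

## 3 Problem Formulation

An instance consists of Boolean circuits $\phi(\mathbf x,\mathbf b)$ and $f_1(\mathbf x,\mathbf y),\dots,f_k(\mathbf x,\mathbf y)$, and integers $0\le q_i\le m$. Here $\mathbf x\in\{0,1\}^n$, $\mathbf b\in\{0,1\}^k$, and $\mathbf y\in\{0,1\}^m$. A common length $m$ is obtained by padding with variables forced to zero. Put $N_i(\mathbf x)=\sum_{\mathbf y}f_i(\mathbf x,\mathbf y)$.

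A *solution* is a pair $(\mathbf x,\mathbf b)$ satisfying

$$\phi(\mathbf x,\mathbf b)\wedge\bigwedge_{i=1}^k\big[b_i\Rightarrow N_i(\mathbf x)\ge2^{q_i}\big].\tag{1}$$

This is the problem that XOR-SMC addresses. An *$\epsilon$-solution* satisfies (1) with each inequality weakened to $N_i(\mathbf x)>2^{q_i}/(1+\epsilon)$. The *full-scale* problem has $\Leftrightarrow$ in place of $\Rightarrow$ and is treated in Section 6.

Throughout, $\epsilon\in(0,1]$ and $\eta\in(0,1)$ are rational, and

$$g=1+\epsilon,\qquad q=\max_iq_i,\qquad L=n+q+\lceil\log(k/\eta)\rceil.$$

## 4 The Tree-SMC Algorithm

We first build a test that distinguishes $|S|\ge K$ from $|S|\le K/g$, for an unknown set $S\subseteq\{0,1\}^m$ and a rational $K>0$. The test is a constraint on a sequence $\bar{\mathbf y}=(\mathbf y^{(1)},\dots,\mathbf y^{(T)})$, where $T=r2^J$.

View the sequence as the leaves of $r$ complete binary trees of height $J$. For $0\le j\le J$, it splits into $t_j=T/2^j$ consecutive *level-$j$ blocks*, each consisting of $2^j$ strings. The test requires all blocks of the same level to collide under a hash function.

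The parameters depend on $\epsilon$ and on an integer $\Lambda\ge1$ that controls the error. Let $C$ be a sufficiently large absolute constant, and define:

- $\beta=\lceil\sqrt\Lambda\rceil+\lceil\log(1/\epsilon)\rceil+C$;
- $J$ is the least integer such that $G:=g^{2^J}\ge2^\beta$;
- $D=\Lambda+12\beta+(J+1)(7+2J+2\lceil\log\beta\rceil)$;
- $r$ is the least integer such that $G^{r-1}\ge2^D$;
- $T=r2^J$ and $a=2T^2$.

Since $\epsilon\le\log g\le1$, we have $1\le J\le\log(2\beta/\epsilon)$ and $\beta\le\log G<2\beta$. Thus $D\le3\beta^2+O(\beta\log\beta)$ and $r\le D/\beta+2$. For large enough $C$, this gives

$$r\le4\beta\le G.\tag{2}$$

Moreover,

$$T\log g=r\log G\le D+4\beta=\Lambda+O\big(\sqrt\Lambda+\log^2(1/\epsilon)\big).\tag{3}$$

> **Algorithm 1: Tree-Test$(K,\epsilon,\Lambda)$**
>
> 1. If $K>2^m$, return the constraint False. Otherwise, if $K<g$, return the constraint True.
> 2. Set $\nu_0=K/g$. For $j=0,\dots,J-1$, set
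> $$d_j=\max\{0,\lfloor\log(\nu_j/a)\rfloor\},\qquad\mu_j=2^{-d_j}\nu_j,\qquad\nu_{j+1}=\mu_j^2.$$
> 3. Set $d_J=\lfloor\log(G\nu_J/r)\rfloor$.
> 4. Independently for $j=0,\dots,J$, draw a $t_j$-wise independent function $h_j:\{0,1\}^{m2^j}\to\{0,1\}^{d_j}$.
> 5. Return the constraint $V(\bar{\mathbf y};\mathbf h)$, which says that for each $j$ all level-$j$ blocks have the same value under $h_j$, and that the $r$ level-$J$ blocks are in strictly increasing lexicographic order.

We say that $S$ *passes* if some $\bar{\mathbf y}\in S^T$ satisfies $V$.

**Lemma 2.** *For every $S\subseteq\{0,1\}^m$:*

- *If $|S|\ge K$, then $S$ passes for every choice of $\mathbf h$.*
- *If $|S|\le K/g$, then $S$ passes with probability at most $K2^{-\Lambda}$.*

*Proof.* The cases in Step 1 are immediate, since for $K<g$ the condition $|S|\le K/g$ forces $S=\emptyset$. So assume $\nu_0\ge1$. Step 2 ensures that $1\le\mu_j<2a$ for all $j<J$, and that $\mu_j\ge a$ whenever $d_j>0$. Hence $1\le\nu_j<4a^2$ for $1\le j\le J$, and $d_J\ge0$ by (2).

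For a vector $\mathbf v=(v_0,\dots,v_J)$ of hash values, define

$$U_0=S,\qquad S_j=U_j\cap h_j^{-1}(v_j),\qquad U_{j+1}=S_j\times S_j.$$

The set $S_j$ consists of the sequences in $S^{2^j}$ whose level-$l$ blocks all hash to $v_l$, for every $l\le j$. Therefore $S$ passes if and only if $|S_J|\ge r$ for some $\mathbf v$.

**Claim 1.** Suppose $|S|\ge K$. Choose each $v_j$ in turn to be a most frequent value of $h_j$ on $U_j$, so that $|S_j|\ge2^{-d_j}|U_j|$. Starting from $|U_0|\ge g\nu_0$, induction gives $|U_j|\ge g^{2^j}\nu_j$. Hence $|S_J|\ge2^{-d_J}G\nu_J\ge r$.

**Claim 2.** Suppose $|S|\le\nu_0$, and fix $\mathbf v$. We show by induction that

$$\mathbb E|U_j|^{t_j}\le\theta_j\nu_j^{t_j},\qquad\text{where }\theta_j=\exp\Big(\sum_{l<j}t_l^2/a\Big).\tag{4}$$

The case $j=0$ is the hypothesis. Since $t_j=2t_{j+1}$, the statement for $j+1$ reads $\mathbb E|S_j|^{t_j}\le\theta_{j+1}\mu_j^{t_j}$. If $d_j=0$, it follows directly from (4).

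If $d_j>0$, condition on $h_0,\dots,h_{j-1}$, which fixes $U_j$. Lemma 1 bounds the conditional expectation of $|S_j|^{t_j}$ by $(2^{-d_j}|U_j|+t_j)^{t_j}$. By Minkowski's inequality, (4), and $\mu_j\ge a$,

$$\big(\mathbb E|S_j|^{t_j}\big)^{1/t_j}\le\theta_j^{1/t_j}\mu_j+t_j\le\theta_j^{1/t_j}\mu_j\,(1+t_j/a).$$

Raising this to the power $t_j$ completes the induction.

Now $\sum_lt_l^2\le4T^2/3$, so $\theta_J\le e^{2/3}<2$. Also $t_J=r$ and $2^{-d_J}\nu_J<2r/G$. A union bound over the $r$-element subsets of $U_J$ gives

$$\Pr\big[|S_J|\ge r\big]\le\frac{2^{-rd_J}\,\mathbb E|U_J|^r}{r!}\le\frac{2(2r/G)^r}{r!}\le2\Big(\frac8G\Big)^r.$$

It remains to count the vectors $\mathbf v$. We have $2^{d_0}\le K$, then $2^{d_j}\le4a$ for $0<j<J$, and finally $2^{d_J}\le4a^2G$. So there are at most $KG(4a)^{J+1}/4$ vectors, and

$$\Pr[S\text{ passes}]\le K\,8^r\,(8T^2)^{J+1}\,G^{1-r}.$$

By (2), $8^r(8T^2)^{J+1}\le2^{D-\Lambda}$. Since $G^{1-r}\le2^{-D}$, the claim follows. ∎

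We now substitute one test for each counting predicate, following the embedding approach of XOR-SMC.

> **Algorithm 2: Tree-SMC$(\phi,\{f_i\},\{q_i\},\epsilon,\eta)$**
>
> 1. For each $i$, let $V_i$ be the output of Tree-Test$(2^{q_i},\epsilon,L)$, and set
> $$W_i(\mathbf x,\bar{\mathbf y}_i;\mathbf h_i)=V_i(\bar{\mathbf y}_i;\mathbf h_i)\wedge\bigwedge_{t=1}^Tf_i(\mathbf x,\mathbf y_i^{(t)}).$$
> 2. Set $\phi^*=\phi\wedge\bigwedge_i(b_i\Rightarrow W_i)$.
> 3. Return True if $\phi^*$ is satisfiable, and False otherwise.

**Theorem 3.** *Tree-SMC builds $\phi^*$ in time polynomial in the input size, $1/\epsilon$, and $\log(1/\eta)$. The query contains*

$$T\le\frac{L+O\big(\sqrt L+\log^2(1/\epsilon)\big)}{\log(1+\epsilon)}$$

*replicates of each $f_i$, and it has size $O(|\phi|+T\sum_i|f_i|)+\tilde O(kTm)$. Moreover:*

- *For every outcome of the random choices, every solution of (1) extends to a model of $\phi^*$. In particular, the answer False is always correct.*
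- *With probability at least $1-\eta$, every model of $\phi^*$ restricts to an $\epsilon$-solution. In particular, if there is no $\epsilon$-solution, the answer is False with probability at least $1-\eta$.*

*Proof.* The bound on $T$ is (3). Appendix B verifies the size and the running time.

**Claim 1.** Let $(\mathbf x,\mathbf b)$ be a solution. Whenever $b_i=1$, the set of models of $f_i(\mathbf x,\cdot)$ passes $V_i$ by Lemma 2. The tuples $\bar{\mathbf y}_i$ use disjoint variables, so all these $W_i$ can be satisfied together.

**Claim 2.** There are at most $k2^n$ pairs $(i,\mathbf x)$ with $N_i(\mathbf x)\le2^{q_i}/g$. For each of them, $W_i(\mathbf x,\cdot\,;\mathbf h_i)$ is satisfiable with probability at most $2^{q-L}\le\eta/(k2^n)$. With probability at least $1-\eta$, none of them is satisfiable. In that case, every model with $b_i=1$ has $N_i(\mathbf x)>2^{q_i}/g$. ∎

Theorem 3 gives both guarantees of Theorem 2 of Li, Jiang, and Xue (2024) in a stronger form. The first now holds with probability one and with no slack. The second holds with slack $1+\epsilon$ in place of $2^c\ge2(k+1)$. In the replicate count, $k$ becomes $\log k$ and a term $q$ appears. We show next that this term is the exact price of certainty.

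## 5 Optimality of the Number of Replicates

A *$T$-replicate query* is a circuit of any size with at most $T$ oracle gates for each $f_i$. The gates may receive arbitrary arguments, and their outputs may be used in any way. The solver reports that the query is unsatisfiable, or returns a satisfying input together with all gate values.

A *black-box algorithm* accesses the $f_i$ only through such queries. It must meet its guarantees whichever satisfying inputs the solver returns. XOR-SMC and Tree-SMC are both of this kind.

Fix $\phi=b_1\vee\dots\vee b_k$, and let all thresholds equal $K=2^q$. Put $M=k2^n$. An instance is *feasible* if some $N_i(\mathbf x)$ is at least $K$. Call it *far* if every $N_i(\mathbf x)$ is less than $K/g$.

**Theorem 4.** *Let $T\ge1$, $0<\eta\le1/8$, and $0\le\delta\le1/8$. Assume that*

$$K\ge64T^2\ln(16M/\eta)\qquad\text{and}\qquad2^m\ge24kTK.\tag{5}$$

1. *Suppose a random $T$-replicate query is satisfiable with probability at least $1-\delta$ on each feasible instance, and at most $\eta$ on each far instance. Then, with $\ln(1/0)=\infty$,*
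$$g^T\ge\frac{k2^n}{36\eta}\,\min\Big\{\frac{2^q}{40T^2},\ \ln\frac1\delta\Big\}.$$
2. *Suppose a black-box algorithm makes at most $Q$ adaptive $T$-replicate queries and never rejects a feasible instance. Suppose it rejects each far instance with probability at least $2^{-w}$, for an integer $w\ge0$. Then*
$$g^T\ge\frac{2^{n+q}}{480\,(Q+w+2)\,T^3\ln(4k2^{n+m})}.$$
3. *Suppose instead that the algorithm never accepts a far instance, and accepts each feasible instance with probability at least $1/2$. Then $2(Q+3)(kT+1)\ge2^q/g$.*

Condition (5) holds for all $T\le L/\log g$ once $q$ and $m-q$ exceed a constant multiple of $\log(kL/\epsilon)$. Claim 1 with $\delta=0$ then gives

$$T\ge\frac{L-O(\log(L/\epsilon))}{\log(1+\epsilon)},$$

which matches Theorem 3. By Claim 2, polynomially many adaptive queries reduce $n+q$ by only a logarithmic amount, even if refutations may be exponentially rare. By Claim 3, the answer True cannot also be made error-free at polynomial cost.

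**Remark.** If a false refutation probability $\delta>0$ is acceptable, standard powering replaces $q$ by $\log\log(k/\delta)$. Draw $\lceil\log(k/\delta)\rceil$ systems of $\max\{0,q_iT-1\}$ random XOR constraints on $\bar{\mathbf y}_i$, and require at least one system to hold. Each system accepts a count of at least $2^{q_i}$ with probability at least $1/2$, by Chebyshev's inequality. It accepts a count of at most $2^{q_i}/g$ with probability at most $2g^{-T}$. So $T\log g\ge n+\log(k/\eta)+\log\log(k/\delta)+2$ suffices. Claim 1 shows that the better of this known method and Tree-SMC is optimal up to lower-order terms.

The proof of Theorem 4 rests on a growth inequality. Let $\pi_s$ be the distribution on subsets of a finite set that includes each element independently with probability $1-e^{-s}$. For a family $H$ of nonempty sets, call $S$ *$H$-free* if it contains no member of $H$. Define

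$$\lambda_H(s)=-\ln\Pr_{S\sim\pi_s}[S\text{ is }H\text{-free}].$$

The next lemma is a biased, monotone form of the CNF sensitivity bounds of Traxler (2009) and Scheder and Tan (2013). Its proof uses the random ordering argument of Paturi, Pudlák, and Zane (1997).

**Lemma 5.** *If every member of $H$ has at most $T$ elements, then $\lambda_H(s)/s^T$ is nonincreasing for $s>0$.*

*Proof.* Let $\pi'$ be $\pi_s$ conditioned on being $H$-free. For an $H$-free set $S$, call $z\notin S$ *blocked* if $S\cup\{z\}$ is not $H$-free. Let $B(s)$ be the expected number of blocked elements under $\pi'$.

Generate $\pi_s$ by letting elements arrive at independent exponential times of rate one, and stopping at time $s$. An $H$-free set ceases to be $H$-free at a rate equal to its number of blocked elements. Hence $\lambda_H'(s)=B(s)$.

The Kullback–Leibler divergence of $\pi'$ from $\pi_s$ equals $\lambda_H(s)$. Reveal the elements in a fixed order, and apply the chain rule for divergence. Every conditional divergence is nonnegative. The one at $z$ equals $s$ whenever $z$ would complete a member of $H$ with earlier elements of $S$, because $z$ is then forced to be absent.

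In a uniformly random order, this happens for each blocked $z$ with probability at least $1/T$. Averaging over orders gives $\lambda_H(s)\ge sB(s)/T$. Thus $s\lambda_H'(s)\le T\lambda_H(s)$, as required. ∎

*Proof of Theorem 4.* Identify an instance with the set $Z=\{(i,\mathbf x,\mathbf y):f_i(\mathbf x,\mathbf y)=1\}$. Its universe $\Omega$ consists of $M$ *rows*, indexed by $u=(i,\mathbf x)$, each of size $2^m$.

Consider a consistent assignment to the inputs and oracle outputs of a query that makes the query true. It defines a *term* $(A^+,A^-)$, whose disjoint *positive* and *negative parts* are the points where the oracle must answer one and zero. The term *holds* if $A^+\subseteq Z$ and $A^-\cap Z=\emptyset$. A query is satisfiable exactly when one of its terms holds. A term mentions at most $T$ elements of each row, and at most $kT$ elements in total.

Set

$$\tau=\frac1{4T},\qquad s_0=\frac{(1-\tau)K}{g2^m},\qquad s_1=\frac{(1+2\tau)K}{2^m},\qquad\kappa=\frac K{40T^2}.$$

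By (5), $s_0\le s_1\le1/(16kT)$ and $\kappa\ge\ln8$. We use four facts.

**(F1)** *An instance $Z\sim\pi_{s_0}$ is far with probability at least $1-\eta/16$.* Each row has expected size at most $(1-\tau)K/g$. By the Chernoff bound, it reaches $K/g$ with probability at most $e^{-\tau^2K/(2g)}\le\eta/(16M)$.

**(F2)** *A row drawn from $\pi_{s_1}$ has fewer than $K$ elements with probability at most $e^{-\kappa}$.* Its expected size is at least $2^ms_1(1-s_1/2)\ge(1+\tau)K$. The Chernoff bound gives $e^{-\tau^2K/(2+2\tau)}\le e^{-\kappa}$.

**(F3)** *For $H$ as in Lemma 5, $\lambda_H(s_1)\le3g^T\lambda_H(s_0)$.* Indeed, $(1+2\tau)^T(1-\tau)^{-T}\le\frac43e^{1/2}<3$.

**(F4)** *Let $s\le s_1$, and condition $Z\sim\pi_s$ on containing a set $P$ and being $H$-free, for any family $H$. A fixed set of at most $kT$ elements outside $P$ then meets $Z$ with probability at most $1/16$.* Deleting an element outside $P$ preserves both conditions. So each such element is present with conditional probability at most $1-e^{-s}\le1/(16kT)$.

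**Claim 1.** For a fixed query, let $\rho$ be the probability that $Z\sim\pi_{s_0}$ contains the positive part of some term. Order the terms, and condition on the first one whose positive part lies in $Z$. By (F4), that term holds with probability at least $15/16$. Averaging over the random query and using (F1),

$$\mathbb E\rho\le\frac{16}{15}\Big(\eta+\frac\eta{16}\Big)=\frac{17\eta}{15}.$$

With probability at least $1/2$, the query therefore has $\rho\le34\eta/15$, which implies $-\ln(1-\rho)\le4\eta$. Fix such a query.

Let $H_u$ be the family of its positive parts that lie within row $u$. None of these parts is empty, since $\rho<1$. The rows are independent, so $\sum_u\lambda_{H_u}(s_0)\le4\eta$. By (F3), $\sum_u\lambda_{H_u}(s_1)\le12\eta g^T$.

Now choose $u$ uniformly, draw row $u$ from $\pi_{s_1}$, and leave all other rows empty. If row $u$ is $H_u$-free, the query is unsatisfiable. By Jensen's inequality, this happens with probability at least $\exp(-12\eta g^T/M)$.

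This random instance is independent of the query, and by (F2) it is feasible except with probability $e^{-\kappa}$. Put $\xi=\min\{\kappa,\ln(1/\delta)\}\ge\ln8$. Then

$$\tfrac12\exp(-12\eta g^T/M)\le\delta+e^{-\kappa}\le2e^{-\xi}.$$

Hence $12\eta g^T/M\ge\xi-\ln4\ge\xi/3$, which proves the claim.

**Claims 2 and 3** are proved in Appendix A. ∎

## 6 The Full-Scale Problem

In the full-scale problem, $b_i=0$ also requires $N_i(\mathbf x)<2^{q_i}$. A *two-sided $\epsilon$-solution* is an $\epsilon$-solution in which $b_i=0$ implies $N_i(\mathbf x)<(1+\epsilon)2^{q_i}$.

A SAT oracle is unlikely to suffice here. Given a sentence $\exists\mathbf x\forall\mathbf y\,\psi$, take $k=1$, $\phi=\neg b_1$, $q_1=0$, and $f_1=\neg\psi$ with one extra unused counting variable. Every count is zero or at least two. So exact solutions and two-sided $\epsilon$-solutions both exist precisely when the sentence is true. A randomized polynomial-time algorithm with a SAT oracle would thus give $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$, which collapses the polynomial hierarchy.

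We therefore use a 2QBF solver. It decides sentences with two quantifier blocks, and for a true $\exists\forall$ sentence it returns the outer assignment. With this oracle, Lemma 2 removes both kinds of error.

**Theorem 6.** *There is a randomized algorithm for full-scale SMC that runs in time polynomial in the input size, $1/\epsilon$, and $\log(1/\eta)$. It makes at most two 2QBF queries, each with $O((L+\log^2(1/\epsilon))/\epsilon)$ replicates of each $f_i$. It outputs False, a pair $(\mathbf x,\mathbf b)$, or Unknown, and:*

- *False is output only if no exact solution exists, and every pair output is a two-sided $\epsilon$-solution.*
- *Unknown is output with probability at most $\eta$.*

*Proof.* Run all tests with ratio $g_0=1+\epsilon/3$, so that $g_0^2\le1+\epsilon$. Build $W_i$ as in Algorithm 2, with random $\mathbf h_i$. Build $W_i^+$ and $W_i^-$ in the same way for the thresholds $g_02^{q_i}$ and $2^{q_i}/g_0$, using $\Lambda=q+2$, and leave their hash coefficients as variables. For these two tests, the error bound of Lemma 2 is at most $1/2$.

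The first query is

$$\exists\,\mathbf x,\mathbf b,\bar{\mathbf y},\mathbf h^+\ \forall\,\bar{\mathbf z}:\quad\phi\wedge\bigwedge_i\big[b_i\Rightarrow W_i(\mathbf x,\bar{\mathbf y}_i;\mathbf h_i)\big]\wedge\bigwedge_i\big[\neg b_i\Rightarrow\neg W_i^+(\mathbf x,\bar{\mathbf z}_i;\mathbf h_i^+)\big].$$

If it is false, output False. Otherwise, take the returned pair $(\mathbf x,\mathbf b)$ and ask whether

$$\forall\,\mathbf h^-\ \exists\,\bar{\mathbf z}:\quad\bigwedge_{i:\,b_i=1}W_i^-(\mathbf x,\bar{\mathbf z}_i;\mathbf h_i^-).$$

Output the pair if this is true, and Unknown if it is not.

**Claim 1.** Take an exact solution. If $b_i=1$, then $W_i$ is satisfiable for every $\mathbf h_i$. If $b_i=0$, then some $\mathbf h_i^+$ makes $W_i^+$ unsatisfiable. So the first query is true.

Next, take a pair that is output. If $b_i=0$, then $W_i^+$ is unsatisfiable for some $\mathbf h_i^+$, so $N_i(\mathbf x)<g_02^{q_i}$ by the first part of Lemma 2. If $b_i=1$, then $W_i^-$ is satisfiable for every $\mathbf h_i^-$, so $N_i(\mathbf x)>2^{q_i}/g_0^2$ by the second part.

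**Claim 2.** As in Theorem 3, with probability at least $1-\eta$ every witness of the first query has $N_i(\mathbf x)>2^{q_i}/g_0$ whenever $b_i=1$. The second query is then true, by the first part of Lemma 2. ∎

## 7 Conclusion

Tree-SMC reduces SMC to one SAT query that keeps every feasible solution and, with high probability, admits only $\epsilon$-solutions. In the black-box model, the number of replicates needed for this guarantee is $(n+q+\log(k/\eta))/\log(1+\epsilon)$ to leading order. The same test gives a zero-error algorithm for the full-scale problem.

These results are asymptotic. The encoding uses polynomial hash functions in place of plain XOR constraints, and we have not measured how current solvers perform on it. The lower bounds leave open reductions that inspect the internal structure of the counted formulas.

## Appendix A: Proofs of Theorem 4, Claims 2 and 3

### A.1 A Solver That Reveals Few Models

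We describe a valid solver. It keeps a set $P\subseteq Z$, initially empty, across all queries. It orders the terms of each query in a fixed way and works in *rounds*:

1. Ignore the terms whose negative part meets $P$. Select the first remaining term whose positive part lies in $Z$. If there is none, report that the query is unsatisfiable.
2. Otherwise, add the positive part of the selected term to $P$, and inspect its negative part in a fixed order. If no element of $Z$ is found, return the assignment belonging to that term.
3. If an element of $Z$ is found, stop inspecting, add it to $P$, and begin a new round on the same query. The round just finished is called a *retry*.

Each retry enlarges $P$, so the solver terminates.

Fix the algorithm's coins. A *history* is a sequence of outcomes of rounds. The instances that produce a given history are exactly those in

$$\{Z:\ P\subseteq Z\text{ and }Z\text{ is }H\text{-free}\}.\tag{6}$$

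Here $H$ contains the positive parts that were tested and found not to lie in $Z$. It also contains a singleton for each inspected element found absent. Each member of $H$ has at most $T$ elements in any row.

A description of the form (6) also holds just after a term is selected and its positive part is added to $P$. At that moment, its negative part is disjoint from $P$. So for $Z\sim\pi_s$ with $s\le s_1$, (F4) shows that each round is a retry with conditional probability at most $1/16$.

At most $Q$ rounds are not retries. For even $R\ge2Q$, a run of more than $R$ rounds therefore has at least $R/2$ retries among its first $R$ rounds. A union bound over their positions gives

$$\Pr[\text{more than }R\text{ rounds}]\le2^R\,16^{-R/2}=2^{-R}.\tag{7}$$

Finally, given the past, the selected term is determined by its positive part. Hence a round has at most $1+(|\Omega|+1)^{kT}(kT+1)\le(4|\Omega|)^{kT}$ possible outcomes.

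### A.2 Proof of Claim 2

Put $R=2(Q+w+2)$ and draw $Z\sim\pi_{s_0}$. By (F1), the algorithm rejects with probability at least $2^{-w-1}$. By (7), it rejects within $R$ rounds with probability at least $2^{-w-2}$. Fix coins for which this bound still holds.

There are at most $(4|\Omega|)^{kTR}$ complete histories with at most $R$ rounds. So some rejecting history has probability at least

$$2^{-w-2}(4|\Omega|)^{-kTR}\ge(4|\Omega|)^{-2kTR}.$$

Let $(P,H)$ describe this history. Let $H_u$ be the family of those sets $A\setminus P$, with $A\in H$, that lie within row $u$. These sets are nonempty, because (6) is nonempty.

Every instance in (6) is $H_u$-free for all $u$. The rows are independent, so $\sum_u\lambda_{H_u}(s_0)\le2kTR\ln(4|\Omega|)$. Hence some row $u$ satisfies

$$\lambda_{H_u}(s_0)\le2TR\ln(4|\Omega|)/2^n.$$

Let $S$ be any $H_u$-free subset of row $u$. Then $P\cup S$ is $H$-free, so it lies in (6) and is rejected. The algorithm never rejects a feasible instance, so $|S|<K$. By (F2), this forces $\lambda_{H_u}(s_1)\ge\kappa$. Applying (F3),

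$$\frac{2^q}{40T^2}\le3g^T\cdot\frac{2TR\ln(4|\Omega|)}{2^n}.$$

Substituting $R$ and $|\Omega|=k2^{n+m}$ proves the claim. ∎

### A.3 Proof of Claim 3

Put $R=2(Q+3)$ and draw $Z\sim\pi_{s_1}$. By (F2), the algorithm accepts with probability at least $1/4$. By (7), some accepting history has at most $R$ rounds, so its set $P$ has at most $R(kT+1)$ elements. The instance $P$ itself lies in (6), and it is accepted with the same coins. It is therefore not far, which gives $R(kT+1)\ge|P|\ge K/g$. ∎

## Appendix B: Implementation of Tree-SMC

All parameters are obtained by comparing rational numbers of polynomial bit length, since $2^J\le T$. Outside the trivial cases of Step 1, we have $g^{2^j}\nu_j\le K^{2^j}\le2^{m2^j}$. Hence $d_j\le m2^j$ for every $j$.

For level $j$, let $\ell$ be the least number of the form $2\cdot3^i$ that is at least $m2^j$. The polynomial $X^\ell+X^{\ell/2}+1$ is irreducible over $\mathbb F_2$ (van Lint 1999), so it gives an explicit representation of $\mathbb F_{2^\ell}$. Let $h_j$ evaluate a uniformly random polynomial of degree less than $t_j$ over this field, and keep the first $d_j$ bits. This function is $t_j$-wise independent.

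We use two standard results (von zur Gathen and Gerhard 2013, Chapters 8–10). First, a polynomial of degree less than $t$ can be evaluated at $t$ points with $\tilde O(t)$ ring operations. Second, each ring operation in $\mathbb F_{2^\ell}$ has Boolean circuits of size $\tilde O(\ell)$. Both constructions are efficient, and the coefficients may be circuit inputs, as Section 6 requires.

Level $j$ evaluates $h_j$ at exactly $t_j$ points, so it costs $\tilde O(t_j\ell)=\tilde O(Tm)$ gates. Its equality tests cost $O(Tm)$ gates, as do the final order comparisons. There are at most $1+\log T$ levels, so each $V_i$ has size $\tilde O(Tm)$. Adding $\phi$ and the replicates, and applying the Tseitin transformation, gives a CNF formula of the size stated in Theorem 3.
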